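# Optimal Computation Offloading to a Helper without a Buffer: A Short Proof by Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile user facing a deadline can save energy by offloading data to a helper whose CPU is only intermittently idle. Tao, You, Zhang and Huang found the optimal causal policy in closed form for a helper without a buffer, assuming cubic energy costs, continuously divisible data, and Markov channel and CPU states. Their proof uses dynamic programming and the Lagrange method, with busy and idle slots treated separately. In this paper, we prove the full theorem in two short steps. First, we attach a price to each slot so that all admissible policies make the same expected payment. Next, we compare energy with payment through the inequality $x^3+2y^3\ge 3xy^2$ for $x,y\ge0$. This one comparison gives the optimality of the policy, its uniqueness and the minimum energy. It needs no Bellman equation, differentiation or case distinction. The prices are an elementary instance of the martingale multipliers known in stochastic optimization.

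## I. Introduction

In *mobile-edge computation offloading* (MECO), a user shares a computation task with a nearby helper. If the helper has its own workload and no buffer, it accepts data only while its CPU is idle. In every slot, the remaining data must then be divided among local computing, offloading and postponement, without knowledge of the future channel and CPU states.

The main theorem of Tao, You, Zhang and Huang [1, Theorem 1] solves this problem for cubic costs, divisible data and Markov states. The three optimal shares are proportional to the remaining data, with coefficients given by a backward recursion. In this paper, we give a simpler proof of that theorem. The policies proposed in [1] for helpers with buffers are approximations and are not considered here.

### A. Prior Works

*1) Deadline-constrained scheduling:* Minimum-energy transmission over a fading channel with a deadline was studied by *dynamic programming* (DP) in [2], and in continuous time in [3]. For monomial costs, Lee and Jindal [4, Theorem 1] obtained a proportional policy with one decision variable per slot and independent, identically distributed channel gains. Their proof is the shortest we know for a result of this type. It sets up the Bellman equation, assumes the form of the cost-to-go function, minimizes by differentiation, and substitutes the minimizer to close the induction.

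The proof in [1] has the same structure, with two decision variables and Markov states. It solves the last slot, then solves the preceding slot separately for a busy and an idle helper, merges the formulas, and continues by backward induction.

*2) Martingale multipliers:* Multipliers with a martingale property appear in the work of Rockafellar and Wets on multistage stochastic programs [5]. Closest to our argument is the maximum principle of Ankirchner, Jeanblanc and Kruse [6, Proposition 1.7] for liquidating an asset position in continuous time. Using convexity and stochastic integration by parts, they show that a monotone strategy is optimal if its marginal cost is a square-integrable martingale. They obtain the optimal value by a further computation [6, Section 3]. We take the idea of certifying optimality by a martingale from this line of work, but use none of its results.

### B. Contributions

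Our contribution is a self-contained proof of [1, Theorem 1], based on two observations.

- *(Policy-independent payment)* Price each bit in proportion to the square of the locally-computed data size under the candidate policy. The recursion of [1] then says exactly that this price is a martingale. Since every admissible policy processes the same total amount of data, all of them pay the same on average.

- *(One inequality for policy and value)* An elementary cubic inequality relates energy to payment in every slot, whether busy or idle, last or not. Applied to the candidate, it is an equality and gives the candidate's energy. Applied to any other policy, it shows that this energy is minimal.

Sections II and III give the model and the problem. Section IV states the results and compares the proofs, and Section V concludes. The complete proof is in the Appendix.

## II. System Model

We use the zero-buffer model of [1]. A user must process $D\ge0$ bits of continuously divisible data within $K\ge1$ slots.

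### A. Models of Helper CPU and Channel

In slot $k$, the helper CPU is busy ($C_k=0$) or idle ($C_k=1$), and the channel gain is $H_k\in\{g,b\}$ with $g,b>0$. The sequences $\{C_k\}$ and $\{H_k\}$ are independent Markov chains, unaffected by the control, with transition probabilities $\Pr(c'|c)$ and $\Pr(h'|h)$.

Write $Z_k=(C_k,H_k)$ and fix an arbitrary initial state $Z_1$. Let $\mathsf E_k$ denote expectation given $Z_1,\dots,Z_k$. All expectations below are finite sums.

### B. Models of Local Computing and Offloading

In slot $k$, the user computes $u_k$ bits locally and offloads $v_k$ bits. These are $u_k^{(\mathrm{lo})}$ and $u_k^{(\mathrm{of})}$ in [1]. With constants $\alpha,\lambda>0$, the energy consumed is

$$
\text{(Slot energy)}\qquad R_k=\alpha u_k^3+\frac{\lambda}{H_k}v_k^3. \tag{1}
$$

The remaining data size starts at $L_1=D$ and obeys $L_{k+1}=L_k-u_k-v_k$.

## III. Problem Formulation

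A *policy* $\pi$ specifies each pair $(u_k,v_k)$ as a function of $Z_1,\dots,Z_k$. It is *admissible* if

$$
\text{(Constraints)}\qquad u_k,v_k\ge0,\qquad v_k=C_kv_k,\qquad \sum_{k=1}^K(u_k+v_k)=D. \tag{2}
$$

The second condition forbids offloading to a busy helper. Given the first, the third is equivalent to the constraints of [1], namely $u_k+v_k\le L_k$ for all $k$, with equality for $k=K$. The problem is

$$
\textbf{(P1)}\qquad \min_{\pi\ \text{admissible}}\ J(\pi),\qquad J(\pi)=\mathsf E\Big[\sum_{k=1}^K R_k\Big].
$$

The policies of [1] are functions of $(Z_k,L_k)$. They are all included here, because $L_k$ is determined by the earlier states. The policy shown below to be optimal is one of them.

## IV. Computation Offloading Control: A Pricing Argument

In this section, we first recall the policy of [1], then derive prices from it, and finally use the prices to establish its optimality.

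### A. Proportional Policy

For $z=(c,h)$, set $S_K(z)=\infty$, with $1/\sqrt\infty=0$, and define recursively

$$
\begin{aligned}
N_k(z)&=1+c\sqrt{\frac{\alpha h}{\lambda}}+\frac1{\sqrt{S_k(z)}}, && k\le K,\\
S_k(z)&=\sum_{c',h'}\Pr(c'|c)\Pr(h'|h)\,N_{k+1}(c',h')^{-2}, && k<K.
\end{aligned}\tag{3}
$$

All these numbers except $S_K$ are positive and finite. When the argument of $N_k$ or $S_k$ is omitted, it is $Z_k$. By the Markov property, the second line of (3) reads

$$
S_k=\mathsf E_k\big[N_{k+1}^{-2}\big],\qquad k<K. \tag{4}
$$

**Definition 1** (Proportional Policy [1]). The policy $\pi^*$, whose quantities carry a star, is given by

$$
u_k^*=\frac{L_k^*}{N_k},\qquad v_k^*=C_k\sqrt{\frac{\alpha H_k}{\lambda}}\;u_k^*. \tag{5}
$$

Subtracting these two sizes from $L_k^*=N_ku_k^*$ leaves

$$
L_{k+1}^*=\frac{u_k^*}{\sqrt{S_k}}. \tag{6}
$$

Thus the remaining data stays nonnegative and vanishes after slot $K$. Since also $v_k^*=C_kv_k^*$, the policy $\pi^*$ is admissible.

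### B. Prices and Optimality

Charge each bit processed in slot $k$, locally or remotely, the amount

$$
\text{(Price)}\qquad p_k=\alpha(u_k^*)^2. \tag{7}
$$

The price is a fixed function of $Z_1,\dots,Z_k$. It is always computed from $\pi^*$, whichever policy is being charged.

**Lemma 1** (Policy-Independent Payment). Every admissible policy satisfies

$$
\mathsf E\Big[\sum_{k=1}^K p_k(u_k+v_k)\Big]=p_1D.
$$

*Proof:* See Appendix A. ∎

**Remark 1** (Meaning of the Recursion). The proof shows that the expected next price equals the current price multiplied by $\mathsf E_k[N_{k+1}^{-2}]/S_k$. The recursion (4) is the choice of $S_k$ that makes this factor one, so that postponing a bit does not change its expected price.

Comparing energy with payment now yields [1, Theorem 1], together with uniqueness.

**Theorem 1** (Optimal Policy without a Buffer). In the model of Section II, for every initial state, the proportional policy (5) solves Problem P1, and every optimal policy agrees with it with probability one. In particular, whenever data remains,

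$$
\frac{v_k^*}{u_k^*}=C_k\sqrt{\frac{\alpha H_k}{\lambda}}.
$$

The minimum expected energy is

$$
J(\pi^*)=\alpha D^3\left(1+C_1\sqrt{\frac{\alpha H_1}{\lambda}}+\frac{1}{\sqrt{S_1}}\right)^{-2}. \tag{8}
$$

The same rule is optimal starting from any slot $k$, state $z$ and remaining data size $L\ge0$, with expected energy $\alpha L^3N_k(z)^{-2}$.

*Proof:* See Appendix B. ∎

**Remark 2** (Comparison of Proofs). The DP proofs in [1] and [4] rest on the Bellman equation and an induction hypothesis on the optimal cost at every state. Each step solves a constrained minimization and substitutes the minimizer back. Hölder's inequality can replace the calculus in that step, but the cost-to-go function must still be carried from slot to slot, and a busy helper gives a zero weight that needs separate care.

The present proof has no cost-to-go function and solves no auxiliary minimization. Time enters only through the linear identity of Lemma 1, and a busy helper only through $C_kv_k=v_k$. Compared with the method of [6], it needs neither integration by parts nor a second computation for the value.

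**Remark 3** (Excess Energy). Keeping the remainder of (9) in Appendix B gives the exact loss of any admissible policy:

$$
J(\pi)-J(\pi^*)=\mathsf E\sum_{k=1}^K\Big[\alpha(u_k-u_k^*)^2(u_k+2u_k^*)+\frac{\lambda}{H_k}(v_k-v_k^*)^2(v_k+2v_k^*)\Big].
$$

## V. Concluding Remarks

We have derived the optimal zero-buffer policy of [1] from one payment identity and one cubic inequality. The Markov and independence assumptions enter the solution of Problem P1 only through (4). The same argument therefore solves that problem for any joint law of the states that is unaffected by the control, if (4) is taken as the definition of $S_k$ as a function of the history. It does not directly cover a helper with a buffer, where offloaded data may have to be computed locally after all, so that the total in (2) is no longer fixed.

## Appendix

### A. Proof of Lemma 1

For $k<K$, equations (5) and (6) give $u_{k+1}^*=u_k^*/(N_{k+1}\sqrt{S_k})$. Squaring and using (4),

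$$
\mathsf E_k[p_{k+1}]=\frac{p_k}{S_k}\,\mathsf E_k\big[N_{k+1}^{-2}\big]=p_k.
$$

Hence $p_k=\mathsf E_k[p_K]$ for every $k$. Since $u_k+v_k$ is a function of $Z_1,\dots,Z_k$,

$$
\mathsf E\Big[\sum_{k=1}^Kp_k(u_k+v_k)\Big]
=\mathsf E\Big[p_K\sum_{k=1}^K(u_k+v_k)\Big]
=D\,\mathsf E[p_K]=p_1D. \qquad\blacksquare
$$

### B. Proof of Theorem 1

For $x,y\ge0$,

$$
x^3+2y^3-3xy^2=(x-y)^2(x+2y)\ge0, \tag{9}
$$

with equality exactly when $x=y$. Let $\pi$ be admissible, and apply (9) to the pairs $(u_k,u_k^*)$ and $(v_k,v_k^*)$ with weights $\alpha$ and $\lambda/H_k$. Since $\alpha(u_k^*)^2=p_k$ and $\lambda(v_k^*)^2/H_k=C_kp_k$, this gives

$$
R_k+2R_k^*\ \ge\ 3p_k(u_k+C_kv_k)=3p_k(u_k+v_k).
$$

Summing over $k$, taking expectations and using Lemma 1,

$$
J(\pi)+2J(\pi^*)\ \ge\ 3p_1D, \tag{10}
$$

with equality exactly when $\pi$ and $\pi^*$ take the same actions with probability one.

Choosing $\pi=\pi^*$ gives $J(\pi^*)=p_1D=\alpha D^3N_1^{-2}$, which is (8). Inequality (10) now reads $J(\pi)\ge J(\pi^*)$, with the same equality condition. This proves optimality and uniqueness.

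Last, the problem starting in slot $k$ is Problem P1 with $K-k+1$ slots, data size $L$, initial state $z$ and the same functions $S_k,\dots,S_K$. The final assertion follows. ∎
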